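# Screening of Non-Local Effects in Correlated Games on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game on a network, a player's best action depends on the neighbors, and through them on preferences arbitrarily far away. An equilibrium reached with local information can therefore collapse when the players learn more. We prove that a correlation device of finite range screens these non-local effects whenever the players' types are independent. On every finite network there is a device, independent of the payoffs, such that in every Nash equilibrium of the response game each player gains at most $\varepsilon$ in expectation by learning all the types. For finite games with payoffs in $[0,1]$, at most $k$ actions per player and total payoff sensitivity $\Lambda$, the range is $O(k^2\Lambda^3\varepsilon^{-5})$, whatever the size and geometry of the network. With uncorrelated signals this is impossible, already on a line. We also treat types drawn from a ferromagnetic Ising model with at most $d\ge3$ couplings per site, each of strength at most $\beta$. Screening at a range independent of the size is then possible on all networks of bounded degree if and only if $(d-1)\tanh\beta\le1$.

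*Introduction –* Games on networks describe the spread of conventions, the provision of local public goods and competition in structured populations [1–3]. Although each player interacts with only a few others, an equilibrium is a global object, and a change in one player's preferences can alter the best action of every other player. It is therefore common to assume that players know only their surroundings [4]. The resulting equilibria may rest on that ignorance, since a player who looks one step further can have a reason to deviate.

Correia and Stoof [5] studied players who choose freely how to respond to a given correlation device [6], and expressed the equilibrium statistics through an Ising model. They asked how well such a description can capture the non-local effects in a network, a program pursued for small networks in Ref. [7]. Behind this lies a more basic question: can correlations of short range produce an equilibrium that survives knowledge of the whole network?

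The positive results known to us each need additional structure. Kalai [8] and Deb and Kalai [9] showed that equilibria with independent types are approximately stable in hindsight, provided that each single opponent has little influence. Local approximations of equilibria exist under a contraction condition on the interactions [10]. An amenable network can be cut into small pieces that are treated separately [11,12], but expanders and typical sparse random networks cannot. Correlated equilibria can be represented by Markov networks [13], with parameters that depend on the entire game. Finally, regret-based learning [14] gives approximate correlated equilibria that depend only on nearby payoffs, but all players must replay the same randomly chosen round. That is a correlation of unlimited range.

Here we show that, for independent types, none of this structure is needed. One explicit device of finite range works for all games with given bounds on the number of actions and the sensitivity, and for all their response equilibria. We then find the exact coupling at which screening is lost when the types follow a ferromagnetic Ising model.

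We consider players on the sites of a finite graph. The neighbors of player $i$ form the set $N(i)$, and the sites within distance $L$ form the ball $B_L(i)$. Player $i$ chooses an action $\mu_i$ among at most $k$ possibilities and has a type $\theta_i$ in a finite set. The configuration $\theta$ is drawn from a prior $\pi$. The payoff $u^i(\mu,\theta)\in[0,1]$ is any function of the actions and types of $i$ and its neighbors.

Let $c_{ij}$ be the largest change in $u^i$ caused by changing only the action and type of $j$. The game has *sensitivity* at most $\Lambda\ge1$ if $\sum_j c_{ij}\le\Lambda$ for every $i$. On a network of maximum degree $D$ one can always take $\Lambda=D+1$. If each player receives the average of pairwise payoffs, one can take $\Lambda=2$ for any degree. An example is the Snowdrift game in which every player has individual parameters.

A *device of range $L$* draws independent random variables $\zeta_x$, one per site and independent of $\theta$. It sends player $i$ a private, finitely valued signal $S^i$, which is a function of $(\theta_x,\zeta_x)_{x\in B_L(i)}$. The players then act independently, with response probabilities $P^i_{\mu_i\leftarrow S^i}$. As in Ref. [5], this gives a renormalized distribution

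$$
p^R(\mu\,|\,\theta)=\sum_S p(S\,|\,\theta)\prod_i P^i_{\mu_i\leftarrow S^i}. \tag{1}
$$

With the responses of the others fixed, the best payoff available to player $i$ with information $I$ is

$$
W^i(I)=\mathbb E\,\max_\nu\,\mathbb E\big[u^i(\nu,\mu_{-i},\theta)\,\big|\,I\big]. \tag{2}
$$

A *response equilibrium* is a choice of responses for which every expected payoff $\langle u^i\rangle$ equals $W^i(S^i)$. One exists by Nash's theorem. The *ex post regret* of player $i$ is

$$
R^i=W^i(S^i,\theta)-\langle u^i\rangle. \tag{3}
$$

This is the expected gain of a player who learns every type in the network and then deviates optimally. It bounds the gain from any partial knowledge of the types. It also bounds the average over $\theta$ of the largest gain from disobeying $p^R(\cdot|\theta)$ in the game with known payoffs. Small regrets thus mean that Eq. (1) is, on average, an approximate correlated equilibrium of the realized game.

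We say that a device *$\varepsilon$-screens* a game if, for all response probabilities and all players,

$$
W^i(S^i,\theta)-W^i(S^i)\le\varepsilon. \tag{4}
$$

Every response equilibrium then has $R^i\le\varepsilon$ for all $i$.

To see the difficulty, imagine a line of hikers approaching a fork. The first has a random preferred direction, and each of the others wants to follow the one ahead. If everybody sees $L$ places ahead, the first hiker who cannot see the leader has to guess. Increasing $L$ only passes the problem to someone else, and private randomization does not remove it.

**Proposition 1.** *For every $L$ there are games on a line, with independent types and $\Lambda=2$, with the following properties.*

*(a) In the first game $k=2$. For any device of range $L$ whose signals are independent given $\theta$, and any responses, some player has $R^i\ge1/16$.*

*(b) In the second game $k=2L+5$. For any device of range $L$ and any responses, some player has $R^i\ge 1/[4(L+2)^2]$.*

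Correlation is therefore necessary, and a general bound on the range must grow at least as a power of $k/\varepsilon$.

We now construct a device for a product prior $\pi=\prod_x\pi_x$. It has parameters $\alpha$, $\eta$ and $L$, and all its random choices are independent.

1. Each site $x$ draws a *decoy* $\theta'_x$ from $\pi_x$ and a radius $r_x$. The radius is $0$ with probability $\alpha$, and is otherwise uniform on $\{1,\dots,L\}$.

2. Each site shows its true type inside its radius and its decoy outside. The *view* from site $i$ is the configuration
$$
Z^i_x=\begin{cases}\theta_x,& \operatorname{dist}(x,i)<r_x,\\ \theta'_x,& \operatorname{dist}(x,i)\ge r_x.\end{cases} \tag{5}
$$

3. The signal $S^i$ is the restriction of $Z^i$ to $B_L(i)$, with private reading errors: each entry is replaced with probability $\eta$ by a fresh sample from $\pi_x$.

The players are not told the radii or the positions of the errors.

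**Theorem 1.** *Take any finite network with independent types, and let $0<\varepsilon\le1$. The device above, with*

$$
\alpha=\frac{\varepsilon}{8\Lambda},\qquad \eta=\frac{\varepsilon^3}{64k\Lambda},\qquad L=\left\lceil\frac{2^{10}k^2\Lambda^3}{\varepsilon^5}\right\rceil, \tag{6}
$$

*$\varepsilon$-screens every game on this network with payoffs in $[0,1]$, at most $k$ actions per player and sensitivity at most $\Lambda$. In particular, every response equilibrium of every such game has $R^i\le\varepsilon$ for all players.*

The device creates no long-range order: groups of players more than $2L$ apart act independently, with or without conditioning on the types.

The proof, given in Appendices A and B, rests on the separation of scales $1/L\ll\eta\ll\alpha\ll1$. The views of two neighbors differ at a rate of at most $1/L$. The reading errors make every response strategy insensitive to so small a difference, so the neighbors act almost as if they shared the view $Z^i$. Since $\alpha$ is small, this view also gives the right payoff function with high probability. What player $i$ needs to predict is therefore a function of $Z^i$. The signal reports this view with error rate $\eta$, while the true types report it with the much larger error rate $\alpha$ or more. Learning the truth then adds almost nothing.

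The random radii resemble those used to decompose graphs in Ref. [15], although no clusters are formed here. The analysis uses the standard orthogonal expansion on product spaces [16].

On a general network the equilibrium responses may depend on the whole network, the prior and the payoff functions, but they are fixed before the types are drawn. In a homogeneous system even this global step disappears.

**Corollary.** *Suppose that all players have the same action set, independent types with the same distribution, and the same payoff function, symmetric in $D$ neighbors. For the device of Theorem 1 there is one response rule such that, on every $D$-regular network, each player $i$ for whom $B_{L+1}(i)$ is a tree has $R^i\le\varepsilon$.*

On a large random regular network, this covers all but a vanishing fraction of the players with high probability. The rule solves one finite fixed-point problem, whose size does not depend on the number of players.

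Neighbors often have similar preferences, so we next let the types be Ising spins, with

$$
\pi(\theta)\propto\exp\Big(\sum_{\{x,y\}}J_{xy}\theta_x\theta_y+\sum_xh_x\theta_x\Big),\qquad\theta_x=\pm1. \tag{7}
$$

The first sum runs over the links of the network, and the temperature is absorbed in the parameters. We call this a *$(d,\beta)$-prior* if $0\le J_{xy}\le\beta$ and each site has at most $d$ nonzero couplings. The fields $h_x$ are arbitrary.

**Theorem 2.** *Let $d\ge3$ and $\beta>0$.*

*(a) Suppose that $(d-1)\tanh\beta\le1$. For all $D$, $k$ and $\varepsilon>0$ there is an $L$ with the following property. For every $(d,\beta)$-prior on a finite network of maximum degree at most $D$, one device of range $L$ $\varepsilon$-screens all games with payoffs in $[0,1]$ and at most $k$ actions per player.*

*(b) Suppose that $(d-1)\tanh\beta>1$. There are constants $D$ and $c>0$, depending only on $d$ and $\beta$, with the following property. For every $L$ there are a network of maximum degree at most $D$, a $(d,\beta)$-prior and a two-action game such that every device of range $L$, with any responses, leaves some player with $R^i\ge c$.*

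In part (b) the device may be designed for the game, and the network may have links without Ising couplings, so $D$ can exceed $d$. The threshold is the critical point of the Bethe lattice, which also governs the rapid mixing of heat-bath dynamics on general graphs [17]. Screening still holds at the critical point itself.

*Discussion –* For independent types, the non-local effects in a network game can be screened to any accuracy by local correlations, however strong the strategic interaction. This gives a counterpart of Kalai's theorem for sparse networks, with the device taking the role of the law of large numbers. The notions of hindsight differ: our players learn all types but not the signals or actions of others, whereas Kalai's also learn the actions. Theorem 2 shows that a restriction on the types is essential, because their long-range order can defeat every local device.

The result also separates equilibrium from efficiency. Nearly perfect coordination by local, action-symmetric strategies requires an amenable network [12], while Theorem 1 holds in every geometry. We make no claim about the welfare of the response equilibria.

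Two questions remain open. The first is the optimal exponent of the range, for which Theorem 1 and Proposition 1(b) leave a gap. The second is whether, for independent types, some device of bounded range supports an approximate equilibrium even when all signals are revealed along with the types.

## Appendix A: Noise Analysis for the Device

Let $\pi$ be a product prior and let $Z$ have law $\pi$. A *noisy copy* of $Z$ with rates $\delta_x$ is obtained by replacing each $Z_x$, independently and with probability $\delta_x$, by a fresh sample from $\pi_x$. The joint law of $Z$ and its copy is symmetric.

For each site choose an orthonormal basis of $L^2(\pi_x)$ containing the constant $1$. The products $\chi$ of these functions form an orthonormal basis of $L^2(\pi)$. The support of $\chi$ is the set of sites with a nonconstant factor, and $|\chi|$ denotes its size. For a noisy copy $Z'$,

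$$
\mathbb E[\chi(Z')\,|\,Z]=\chi(Z)\prod_{x\in\operatorname{supp}\chi}(1-\delta_x). \tag{A1}
$$

### 1. Stability of the responses

**Lemma 1.** *Let $f$ map configurations to probability vectors on at most $k$ actions. Let $f_\eta(z)$ be the average of $f$ over a noisy copy of $z$ with constant rate $\eta>0$. If $Z'$ is a noisy copy of $Z$ with rates at most $\delta$, then*

$$
\mathbb E\,d_{\rm TV}\big(f_\eta(Z),f_\eta(Z')\big)\le\tfrac12\sqrt{k\delta/\eta},
$$

*where $d_{\rm TV}$ is the total variation distance.*

*Proof.* Write $f=\sum_\chi\hat f_\chi\chi$. Probability vectors have Euclidean norm at most one, so $\sum_\chi\|\hat f_\chi\|^2\le1$. By Eq. (A1),

$$
\begin{aligned}
\mathbb E\|f_\eta(Z)-f_\eta(Z')\|^2
&=2\sum_\chi\|\hat f_\chi\|^2(1-\eta)^{2|\chi|}\Big(1-\prod_{x\in\operatorname{supp}\chi}(1-\delta_x)\Big)\\
&\le2\delta\,\max_{m\ge0}\,m\,e^{-2\eta m}\le\frac\delta\eta .
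\end{aligned}
$$

The claim follows from $d_{\rm TV}(p,q)\le\frac12\sqrt k\,\|p-q\|$ and the Cauchy–Schwarz inequality. ∎

### 2. The value of a second, noisier copy

**Lemma 2.** *Let $B$ be a set of sites and $0<\eta\le\alpha/2\le1/2$. Given $Z$, draw $S$ and $\theta$ independently, as follows. The signal $S$ is the restriction to $B$ of a noisy copy with rate $\eta$. The configuration $\theta$ is a noisy copy with rates $\alpha_x\ge\alpha$ on $B$ and $\alpha_x=1$ outside $B$. Then every function $g$ with values in $[0,1]$ satisfies*

$$
\mathbb E\Big(\mathbb E[g(Z)|S,\theta]-\mathbb E[g(Z)|S]\Big)^2\le\frac{\eta}{2\alpha}.
$$

The bound does not depend on the number of sites or on the sets of types.

*Proof.* For $x\in B$, let $F_x$ be the event that neither $S_x$ nor $\theta_x$ was resampled. Its complement has probability

$$
q_x=\alpha_x(1-\eta)+\eta\ge\alpha .
$$

Put $O_x=(S_x,\theta_x,\mathbf 1_{F_x})$ on $B$, and $O_x=\theta_x$ elsewhere. Conditioning on $O$ instead of $(S,\theta)$ can only increase the quantity to be bounded.

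Let $x\in B$ and let $\phi$ have mean zero under $\pi_x$. On $F_x$ we have $\mathbb E[\phi(Z_x)|O_x]=\phi(S_x)$. Off $F_x$, one or both entries were resampled. In each of these three cases $(S_x,\theta_x)$ has law $\pi_x\otimes\pi_x$, so the pair carries no information about which case occurred. Hence, off $F_x$,

$$
\mathbb E[\phi(Z_x)|O_x]=\frac{(q_x-\eta)\,\phi(S_x)+(1-\alpha_x)\eta\,\phi(\theta_x)}{q_x}.
$$

Conditioning on $O_x$ therefore multiplies the inner product of any two mean-zero functions by

$$
K_x=1-q_x+\frac{(q_x-\eta)^2+(1-\alpha_x)^2\eta^2}{q_x}
=1-2\eta+\eta^2\,\frac{1+(1-\alpha_x)^2}{q_x}.
$$

Conditioning on $S_x$ alone multiplies it by $K'=(1-\eta)^2$. With $K=1-2\eta+2\eta^2/\alpha$ we have

$$
K_x\le K\le1-\eta,\qquad 0\le K-K'\le2\eta^2/\alpha .
$$

The pairs $(Z_x,O_x)$ are independent across sites. So the functions $\mathbb E[\chi|O]$ are mutually orthogonal, as are the functions $\mathbb E[\chi|S]$, and both vanish unless $\operatorname{supp}\chi\subseteq B$. By Pythagoras' theorem,

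$$
\begin{aligned}
\big\|\mathbb E[g|O]-\mathbb E[g|S]\big\|^2
&=\big\|\mathbb E[g|O]\big\|^2-\big\|\mathbb E[g|S]\big\|^2\\
&\le\sum_{\chi\ne1}\hat g_\chi^2\big(K^{|\chi|}-K'^{\,|\chi|}\big).
\end{aligned}
$$

For every $m\ge1$,

$$
K^m-K'^m\le(K-K')\,mK^{m-1}\le\frac{K-K'}{1-K}\le\frac{2\eta}\alpha .
$$

Finally, $\sum_{\chi\ne1}\hat g_\chi^2=\operatorname{Var}g\le1/4$. ∎

## Appendix B: Response Strategy and Screening

### 1. Proof of Theorem 1

Fix a game, arbitrary response probabilities and a player $i$. Every view in Eq. (5) is defined on the whole network and has law $\pi$. We use three properties of the views.

(i) For $j\in N(i)$, the view $Z^j$ is a noisy copy of $Z^i$ with rates at most $1/L$. Indeed, the distances from a site $x$ to $i$ and $j$ differ by at most one. The two views use different samples at $x$ only if these distances differ and $r_x$ equals the larger one. That distance is at least one, so the probability is at most $1/L$. These events are independent across sites and independent of the samples.

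(ii) The triple $(Z^i,S^i,\theta)$ satisfies the hypotheses of Lemma 2, with $B=B_L(i)$ and $\alpha_x=\mathbb P(r_x\le\operatorname{dist}(x,i))$.

(iii) For $j\in N(i)\cup\{i\}$ we have $\mathbb P(Z^i_j\ne\theta_j)\le\mathbb P(r_j\le1)\le\alpha+1/L$.

Let $p^j(\cdot|z)$ be the law of the action of player $j$ when its view is $z$, averaged over its reading errors. This function has the form $f_\eta$ of Lemma 1. For each action $\nu$ of player $i$, define

$$
g_\nu(z)=\sum_{\mu_{N(i)}}u^i(\nu,\mu_{N(i)},z)\prod_{j\in N(i)}p^j(\mu_j|z)\in[0,1].
$$

This would be the payoff of $\nu$ if $z$ were both the true configuration and the view of every neighbor.

Let $\mathcal H$ be the information consisting of all types, decoys and radii, together with $S^i$. Given $\mathcal H$, the neighbors act independently, with laws $p^j(\cdot|Z^j)$. Replace these laws one at a time by $p^j(\cdot|Z^i)$, and then replace the types one at a time by the entries of $Z^i$. For every $\nu$ this gives

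$$
\begin{aligned}
\Big|\mathbb E[u^i(\nu,\mu_{-i},\theta)|\mathcal H]-g_\nu(Z^i)\Big|
\le{}&\sum_{j\in N(i)}c_{ij}\,d_{\rm TV}\big(p^j(\cdot|Z^j),p^j(\cdot|Z^i)\big)\\
&+\sum_{j\in N(i)\cup\{i\}}c_{ij}\,\mathbf 1\{Z^i_j\ne\theta_j\}.
\end{aligned}
$$

The right-hand side does not depend on $\nu$. By (i), (iii) and Lemma 1, its expectation is at most

$$
\Delta=\Lambda\left(\frac12\sqrt{\frac{k}{L\eta}}+\alpha+\frac1L\right).
$$

Both $I=S^i$ and $I=(S^i,\theta)$ are contained in $\mathcal H$. For either choice it follows that

$$
\Big|W^i(I)-\mathbb E\max_\nu\mathbb E[g_\nu(Z^i)|I]\Big|\le\Delta. \tag{B1}
$$

Next, bound a maximum over actions by the square root of a sum of squares. By (ii) and Lemma 2,

$$
\mathbb E\max_\nu\Big|\mathbb E[g_\nu(Z^i)|S^i,\theta]-\mathbb E[g_\nu(Z^i)|S^i]\Big|\le\sqrt{\frac{k\eta}{2\alpha}}. \tag{B2}
$$

Equations (B1) and (B2) yield

$$
W^i(S^i,\theta)-W^i(S^i)\le\Lambda\sqrt{\frac{k}{L\eta}}+2\Lambda\alpha+\frac{2\Lambda}L+\sqrt{\frac{k\eta}{2\alpha}} .
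$$

The parameters in Eq. (6) satisfy $\eta\le\alpha/2$ and make each of the four terms at most $\varepsilon/4$. ∎

### 2. Proof of the Corollary

Consider the device on the $D$-regular tree. A signal is a labeling of the rooted ball of radius $L$. The response rules that are invariant under the automorphisms of this rooted ball form a finite product of simplices.

Suppose that all neighbors of the root use such a rule. The expected payoff of each action of the root, given its signal, is continuous in the rule and invariant under these automorphisms. The invariant best responses thus define a correspondence with closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point.

On a $D$-regular network, let every player whose ball of radius $L$ is a tree use this fixed point, and let the others respond arbitrarily. If $B_{L+1}(i)$ is a tree, the types, signals and actions of $i$ and its neighbors have the same joint law as on the regular tree. Hence $\langle u^i\rangle=W^i(S^i)$, and Eq. (4) gives $R^i\le\varepsilon$. ∎

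## Appendix C: Types from an Ising Model

### 1. Screening up to the critical point

We prove Theorem 2(a), taking $\varepsilon\le1$ without loss of generality. Monotone heat-bath dynamics expresses the spins through independent variables, as in Ref. [18]. We also need to generate those variables locally from the given spins, which we do by reversing time.

**The dynamics.** Properly color the graph of nonzero couplings with $d+1$ colors. At step $t$, update all sites of color $t$ modulo $d+1$. An updated spin $X_t(x)$ is $+1$ exactly when $U_{x,t}\le w_x(X_{t-1})$. Here the $U_{x,t}$ are independent and uniform on $[0,1]$, and

$$
w_x(X)=\tfrac12\Big[1+\tanh\Big(h_x+\sum_yJ_{xy}X(y)\Big)\Big].
$$

Each step is reversible with respect to $\pi$ and preserves the coordinatewise order. Let $X^\pm_t$ start from the constant configurations $\pm1$ and use the same $U$. We claim that

$$
\mathbb P\big(X^+_T(x)\ne X^-_T(x)\big)\longrightarrow0\qquad(T\to\infty), \tag{C1}
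$$

uniformly over all sites and all $(d,\beta)$-priors.

Fix a radius $r$. Let $Y^\pm$ be the same chains, but with all spins at distance at least $r$ from $x$ in the coupling graph frozen at $\pm1$. Then $Y^-\le X^-\le X^+\le Y^+$. The probability in Eq. (C1) is thus at most

$$
\mathbb P(Y_T^+(x)=1)-\mathbb P(Y_T^-(x)=1).
$$

Each function $w_y$ varies by at most $\tanh(d\beta)$, and at most $M=(d+1)^r$ spins are free. In a sweep through the colors, all their updates are decided by $U$ alone with probability at least $[1-\tanh(d\beta)]^M$. The chain then forgets its initial state. So $Y^\pm_T$ converge to the Gibbs distributions with boundary values $\pm1$, at a rate depending only on $d$, $\beta$ and $r$.

It remains to compare these two distributions at $x$. Weitz's identity [19], used for the Ising model in Ref. [17], states that the marginal at $x$ equals the root marginal on the tree of self-avoiding walks from $x$. This tree inherits the couplings, fields and frozen spins. Its leaves that close a cycle are frozen at values that do not depend on the boundary condition. The two trees therefore have degree at most $d$ and differ only at depth $r$ or more.

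On a tree, a spin with effective field $h$ contributes $\varphi_J(h)=\operatorname{artanh}(\tanh J\tanh h)$ to the field of its parent. The derivative of $\varphi_J$ is even and decreases with $|h|$. As in Ref. [20], this gives

$$
|\varphi_J(h)-\varphi_J(h')|\le2\varphi_\beta(|h-h'|/2).
$$

For $m<r$, half the difference of the effective fields at an unfrozen site of depth $r-m$ is then at most $b_m$, where

$$
b_0=\infty,\qquad b_{m+1}=(d-1)\varphi_\beta(b_m).
$$

For $b>0$ we have $(d-1)\varphi_\beta(b)<(d-1)\,b\tanh\beta\le b$, so $b_m$ decreases to zero. The two root fields differ by at most $2d\,\varphi_\beta(b_{r-1})$, which tends to zero with $r$. Choosing first $r$ and then $T$ proves Eq. (C1).

**Independent hidden types.** Choose $T$ so that the probability in Eq. (C1) is at most $\varepsilon/[4(D+1)]$. Start the dynamics from $X_0\sim\pi$, independent of $U$, and identify $X_T$ with $\theta$.

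The finitely many values of $w_x$ divide $[0,1]$ into intervals. Let $\xi_x$ record the interval containing each $U_{x,t}$ used up to time $T$. The $\xi_x$ are independent and finitely valued. The spin $\Theta_x(\xi)=X^+_T(x)$ depends only on $\xi$ in $B_T(x)$. Since $X_T^-\le X_T\le X_T^+$,

$$
\mathbb P\big(\Theta_x(\xi)\ne\theta_x\big)\le\frac{\varepsilon}{4(D+1)}. \tag{C2}
$$

A device can sample $\xi$ given $\theta$ within range $T+1$. By reversibility, it obtains $X_{T-1},\dots,X_0$ from $X_T=\theta$ by heat-bath updates in the opposite order of colors. Given this trajectory, the $U_{x,t}$ are independent. Each is uniform below or above $w_x(X_{t-1})$, according to the value of $X_t(x)$.

**The device.** Join all sites at distance at most $T+1$. On this enlarged network, apply Theorem 1 to the types $\xi$, with accuracy $\varepsilon/2$ and $\Lambda=(D+1)^{T+1}$. If this requires range $L'$, the combined device has range at most $(L'+1)(T+1)$ on the original network. It does not depend on the payoffs.

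For any game, put $\tilde u^i(\mu,\xi)=u^i(\mu,\Theta(\xi))$. This is a game of sensitivity at most $\Lambda$ on the enlarged network. By Eq. (C2), its values $\tilde W^i(I)$ differ from $W^i(I)$ by at most $\varepsilon/4$, for any information $I$. Given $\xi$, the signals and actions are independent of $\theta$. Hence

$$
\begin{aligned}
W^i(S^i,\theta)&\le\tilde W^i(S^i,\theta,\xi)+\tfrac14\varepsilon=\tilde W^i(S^i,\xi)+\tfrac14\varepsilon\\
&\le\tilde W^i(S^i)+\tfrac34\varepsilon\le W^i(S^i)+\varepsilon .
\end{aligned}
$$

This proves Theorem 2(a). ∎

### 2. Failure in the ordered phase

We prove Theorem 2(b). Let $H_n$ be $d$-regular graphs on $n$ sites, with $n\to\infty$, that converge locally to the regular tree and have edge expansion bounded away from zero. Random regular graphs provide such a sequence [21,22]. Put the zero-field Ising model with coupling $\beta$ on $H_n$, and let $\Omega_\pm$ be the events that the total magnetization is positive or negative.

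For $(d-1)\tanh\beta>1$, Theorems 2.4 and 2.5 and Lemma 4.1 of Montanari, Mossel and Sly [21] give the following facts.

- The probabilities of $\Omega_\pm$ tend to $1/2$.
- Given $\Omega_\pm$, the expected magnetization per site tends to $\pm m$, where $m=m(d,\beta)>0$.
- Let $f_{x,n}\in[-1,1]$ depend only on the spins within a fixed distance of $x$. Given $\Omega_+$, or given $\Omega_-$, the difference between $n^{-1}\sum_xf_{x,n}$ and its conditional mean tends to zero in probability.

Set $c=m/64$. Let $Q$ be the transition matrix of $s$ steps of the lazy random walk on $H_n$. Edge expansion implies a spectral gap [22]. We can therefore fix $s\ge1$, independent of $n$, such that every $a\in\{\pm1\}^n$ with average $\bar a$ satisfies

$$
\frac1n\sum_x\big|(Qa)_x-\bar a\big|\le\frac m{16}. \tag{C3}
$$

**The game.** The players are the pairs $(x,\ell)$, with $x\in H_n$ and $\ell=0,\dots,L+1$. Layer $0$ carries the links and couplings of $H_n$. For $\ell\ge1$, player $(x,\ell)$ is linked to $(y,\ell-1)$ whenever $Q_{xy}>0$. These links have zero coupling, and all fields vanish. This is a $(d,\beta)$-prior on a network of degree at most $D=d+2(d+1)^s$.

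The actions are $\pm1$, and $\mu^\ell$ denotes the vector of actions in layer $\ell$. The payoffs are

$$
u^{(x,0)}=\tfrac12\big(1+\mu_x^0\,\theta_{(x,0)}\big),\qquad
u^{(x,\ell)}=\tfrac12\big(1+\mu_x^\ell\,(Q\mu^{\ell-1})_x\big)\quad(\ell\ge1).
$$

Fix $L$, and suppose that for every $n$ some device of range $L$ and some responses make all regrets smaller than $c$. We derive a contradiction as $n\to\infty$.

**Concentration.** Let $\bar\mu^\ell$ be the average action in layer $\ell$, and put $m_\ell=\mathbb E[\bar\mu^\ell|\Omega_+]$. Given the spins of layer $0$, the actions $\mu_x^\ell$ and $\mu_y^\ell$ are independent whenever $x$ and $y$ are more than $2sL$ apart in $H_n$. The conditional variance of $\bar\mu^\ell$ is thus $O(1/n)$. The conditional mean of $\mu_x^\ell$ depends only on the spins within distance $sL$ of $x$. By the third fact above, $\bar\mu^\ell-m_\ell\to0$ in probability given $\Omega_+$.

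**Propagation.** A player in layer $0$ fails to match its type with probability less than $c$. Hence $m_0\ge m-4c-o(1)\ge m/2$ for large $n$.

Suppose that $m_{\ell-1}\ge m/2$. A player in layer $\ell$ who knows $\theta$ may switch to $+1$ whenever $\Omega_+$ occurs. Averaging the gain of this deviation over the layer, and using Eq. (C3) and concentration, gives

$$
\begin{aligned}
2c+o(1)&\ge\mathbb E\Big[\frac1n\sum_x\frac{1-\mu_x^\ell}2\,(Q\mu^{\ell-1})_x\,\Big|\,\Omega_+\Big]\\
&\ge\frac{1-m_\ell}2\,m_{\ell-1}-\frac m{16}-o(1).
\end{aligned}
$$

Thus $(1-m_\ell)/2\le3/16+o(1)$, and $m_\ell\ge1/2\ge m/2$ for large $n$.

The number of layers is fixed, so induction gives $\mathbb E[\bar\mu^{L+1}|\Omega_+]\ge1/2$ for large $n$. The same argument gives $\mathbb E[\bar\mu^{L+1}|\Omega_-]\le-1/2$. But the last layer is farther than $L$ from layer $0$, and the spins outside layer $0$ are independent of those inside. Its actions are therefore independent of $\Omega_\pm$, which is a contradiction. ∎

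## Appendix D: Games on a Line

We prove Proposition 1. The players are $0,\dots,L+1$. Only player $0$ has a nontrivial type, which is uniform on $\{0,1\}$, and we write $\mu_{-1}=\theta_0$. Under any device of range $L$, the action of player $L+1$ is independent of $\theta_0$.

### 1. Uncorrelated signals

Let the actions be $0$ and $1$, with $u^j=\mathbf 1\{\mu_j=\mu_{j-1}\}$. Fix $t\in\{0,1\}$ and put $q_j=\mathbb P(\mu_j=t|\theta_0=t)$, so that $q_{-1}=1$. The actions are independent given $\theta_0$. Switching to $t$ whenever $\theta_0=t$ therefore gains

$$
\tfrac12(1-q_j)(2q_{j-1}-1).
$$

If all regrets are below $1/16$, then $q_{j-1}>3/4$ implies $q_j>3/4$. It follows that $\mathbb P(\mu_{L+1}=t)>3/4$ for both values of $t$, which is impossible. ∎

### 2. Lower bound on the range

Let the actions be $0,1/M,\dots,1$, where $M=2(L+2)$, and let $u^j=1-(\mu_j-\mu_{j-1})^2$. Put

$$
e_j=\mathbb E[\mu_j|\theta_0=1]-\mathbb E[\mu_j|\theta_0=0],
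$$

so that $e_{-1}=1$ and $e_{L+1}=0$.

Player $j$ may raise its action by $1/M$ when $\theta_0=1$ and lower it by $1/M$ when $\theta_0=0$, staying put if the move is unavailable. For $\theta_0=1$ the gain is at least $2(\mu_{j-1}-\mu_j)/M-1/M^2$, including when $\mu_j=1$. The case $\theta_0=0$ is symmetric. Hence

$$
R^j\ge\frac{e_{j-1}-e_j}{M}-\frac1{M^2}.
$$

The $L+2$ differences $e_{j-1}-e_j$ sum to one, so one of them is at least $1/(L+2)$. The corresponding player has $R^j\ge1/[4(L+2)^2]$. ∎
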